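\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\re}{{\mathrm e}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Elementary Approach to Stability of Optimally Controlled
Langevin Populations with a Confining Schr\"odinger Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a large population of optimally controlled Langevin agents can
be described by an imaginary-time Schr\"odinger equation. Bakshi, Fan and
Theodorou showed that if the control problem has a classical steady state with
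a normalizable Gibbs density, and the Schr\"odinger potential is nonnegative
and tends to infinity, then every square integrable, mass preserving
perturbation of the transformed density evolves uniquely, is given by an
eigenfunction series, and decays. This paper gives a short proof of their whole
theorem, valid in every dimension and without the sign condition.

We construct the eigenfunctions first and then prove one integration by parts
formula. That formula identifies the ground state and also determines every
solution. The only spectral theorem used is the one for compact self-adjoint
operators. The proof needs no Krein--Rutman theorem, elliptic regularity,
self-adjointness criterion or semigroup theory.
\end{abstract}

\section{Introduction}

When many non-interacting agents apply the same steady state optimal feedback,
their density obeys a Fokker--Planck (FP) equation whose drift comes from a
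Hamilton--Jacobi--Bellman (HJB) equation. A designer needs conditions on the
cost under which a disturbed population returns to equilibrium. For Langevin
agents, the main theorem of Bakshi, Fan and Theodorou
\cite[Theorem IV.3]{BFT} gives such a condition in terms of the growth of a
Schr\"odinger potential. It adapts the eigenfunction method of statistical
physics \cite{Risken}. The theorem rests on three facts: the eigenfunctions are
complete, every solution can be expanded mode by mode, and the equilibrium is
the only mode that does not decay.

Earlier works obtain these facts from separate theories. The proof in
\cite{BFT}, written on the real line, quotes self-adjointness, discreteness of
the spectrum and simplicity of the eigenvalues from \cite{BS}, and locates the
lowest mode by the Krein--Rutman theorem. The sequel \cite{BTG} quotes
self-adjointness of the generator and a Poincar\'e inequality. The recent work
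\cite{CGSH} on long-horizon control treats the same operator on $\Rb^d$ by
quoting \cite[Theorems XIII.47, XIII.64, XIII.67]{RS4}, the first of which is
of Perron--Frobenius type.

The shortest route that we can assemble from the literature has four stages.
One proves essential self-adjointness by Wienholtz's cutoff argument, which
begins with elliptic regularity \cite[Theorem 2.1]{KS}. One proves Friedrichs'
theorem on discrete spectrum \cite{Friedrichs}, by a compact embedding
\cite{Laugesen} or by a semigroup inequality \cite{Simon}. One finds the kernel
by factorizing the operator, as is customary for Witten Laplacians
\cite{HN,Johnsen}. Finally, one solves the evolution equation by the functional
calculus.

The contribution of this paper is a proof in which the first and last of these
stages are replaced by a single integration by parts. Wienholtz's argument cuts
off an unknown $L^2$ solution, whose regularity must be established beforehand.
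We cut off an eigenfunction, whose gradient is square integrable by
construction. For the shifted Schr\"odinger operator $L$, with eigenpairs
$(\mu_n,e_n)$, this gives
\begin{equation}
\ip{Ly}{e_n}=\mu_n\ip{y}{e_n}
\qquad\text{whenever } y\in L^2 \text{ and } Ly\in L^2. \label{key}
\end{equation}
Taking $y$ to be the equilibrium shows that the lowest eigenvalue is zero.
Taking $y$ to be the time integral of a solution gives the series and its
uniqueness, even among distributional solutions. The compactness needed to
construct the $e_n$ is proved in one displayed estimate. Under the hypotheses
of the theorem, the spectral facts quoted in \cite{BFT} become a corollary.

The individual devices are classical, and we claim only the shorter argument
obtained by arranging them in this order. The factorization \eqref{jacobi} is
Jacobi's identity, also called the ground state representation. The
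construction of eigenfunctions from a compactly embedded energy space is
standard \cite{Friedrichs,Laugesen}. Our compactness estimate combines the
mollifier bound of the Kolmogorov--Riesz criterion with Simon's use of a
Hilbert--Schmidt kernel on a sublevel set of the potential \cite{Simon}; see
also \cite{LSW}. The cutoff is that of \cite{KS}, and deducing
self-adjointness from a complete set of eigenfunctions is a textbook idea
\cite{Davies}.

Section \ref{sec:control} recalls the control problem and derives the
Schr\"odinger form of the FP equation. Section \ref{sec:approach} contains the
two lemmas. Section \ref{sec:design} states and proves the stability theorem,
and section \ref{sec:concl} concludes.

\section{Control of Langevin Populations}
\label{sec:control}

Let $d\ge1$. We write $\calH$ for the real space $L^2(\Rb^d)$, and
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm of
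functions or vector fields. Derivatives are taken in the sense of
distributions. We fix a standard mollifier $\rho_\varepsilon$, which is smooth,
nonnegative, of integral one and supported in $\{|x|\le\varepsilon\}$.

Beyond basic properties of weak derivatives and mollifiers, we use two facts
from \cite[Chapter VI]{RS1}.
\begin{itemize}
\item[\textbf{(F1)}] An integral operator with a square integrable kernel is
compact on $L^2$, and a norm limit of compact operators is compact.
\item[\textbf{(F2)}] Let $T$ be a compact self-adjoint operator on an
infinite-dimensional Hilbert space, with $(Ty,y)>0$ for $y\neq0$. Then $T$ has
a complete orthogonal sequence of eigenvectors, whose eigenvalues
$\tau_0\ge\tau_1\ge\cdots>0$ tend to zero.
\end{itemize}

\subsection{Control problem}

Each agent follows
$\rd x_s=(-\nabla\nu(x_s)+u(s))\,\rd s+\sigma\,\rd B_s$, where $\nu$ is smooth,
$\sigma>0$ and $B$ is a Brownian motion in $\Rb^d$. It minimizes the long-time
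average of the expected cost $q(x_s)+\frac R2|u(s)|^2$, where $R>0$. With $c$
the optimal cost, the steady state HJB equation is
\begin{equation}
q-c-\frac{|\nabla v^\infty|^2}{2R}-\nabla v^\infty\cdot\nabla\nu
+\frac{\sigma^2}{2}\Delta v^\infty=0. \label{HJB}
\end{equation}
Set $a:=\sigma^2/2$ and $w:=\nu+v^\infty/R$. Under the feedback
$u^\infty=-\nabla v^\infty/R$ the density obeys
\begin{equation}
\partial_t p=\nabla\cdot(p\nabla w)+a\Delta p. \label{FP}
\end{equation}
We need only the following part of the assumption of the same name in
\cite{BFT}.
\begin{itemize}
\item[\textbf{(A0)}] Equation \eqref{HJB} has a solution
$v^\infty\in C^2(\Rb^d)$ with $Z:=\int\re^{-2w/\sigma^2}\rd x<\infty$.
\end{itemize}

\subsection{Stationary solution and Schr\"odinger form}

Following \cite{BFT}, define
\begin{equation*}
f:=\re^{-w/\sigma^2},\qquad
V:=q+\frac R2|\nabla\nu|^2-\frac{\sigma^2R}{2}\Delta\nu,\qquad
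H:=-a\Delta+\frac{V}{\sigma^2R}.
\end{equation*}
The function $f$, denoted $f^\infty$ there, is positive and $C^2$, and
$\|f\|^2=Z$. We work with the shifted operator
\begin{equation*}
L:=H-\frac{c}{\sigma^2R}=-a\Delta+W,\qquad W:=\frac{V-c}{\sigma^2R}.
\end{equation*}
Substituting $v^\infty=R(w-\nu)$ in \eqref{HJB} gives
\begin{equation}
W=\frac{|\nabla w|^2}{2\sigma^2}-\frac{\Delta w}{2}=a\frac{\Delta f}{f},
\qquad\text{that is,}\qquad Lf=0. \label{Lf}
\end{equation}
In particular $W$ is continuous, so $L$ maps $\calH$ continuously into the
distributions.

For $p=fg$, the right side of \eqref{FP} equals
$a\nabla\cdot(f\nabla g-g\nabla f)=-fLg$. Hence \eqref{FP} becomes
$\partial_tg=-Lg$. The stationary solution $g^\infty:=f/Z$ corresponds to the
Gibbs density $p^\infty:=f^2/Z$, which is the equilibrium studied in
\cite{BFT}.

\section{Elementary Approach}
\label{sec:approach}

\subsection{Construction of the eigenfunctions}

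The design constraint of \cite{BFT} is the following.
\begin{itemize}
\item[\textbf{(A1)}] $V(x)\to+\infty$ as $|x|\to\infty$.
\end{itemize}
We write $Dy:=\nabla y-y\nabla f/f=f\nabla(y/f)$.

\begin{lemma}\label{lem:basis}
Assume \textbf{(A0, A1)}. Then $\calH$ has an orthonormal basis
$\{e_n\}_{n\ge0}$ such that
\begin{equation*}
\nabla e_n\in L^2,\qquad Le_n=\mu_ne_n,\qquad \mu_n=a\|De_n\|^2,
\end{equation*}
where $0\le\mu_0\le\mu_1\le\cdots$ and $\mu_n\to\infty$.
\end{lemma}

\begin{proof}
Since $W$ is continuous and tends to $+\infty$, we can choose $m>0$ with
$U:=W+m\ge1$. The functions $y$ with $\nabla y$ and $\sqrt U y$ in $L^2$ form a
Hilbert space under
\begin{equation*}
(y,z)_\calE:=a\ip{\nabla y}{\nabla z}+\int Uyz\,\rd x.
\end{equation*}
Let $\calE$ be the closure of $C_c^\infty$ in this space. For
$\varphi\in C_c^\infty$, equation \eqref{Lf} gives
\begin{equation*}
a|D\varphi|^2=a|\nabla\varphi|^2+W\varphi^2
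-a\nabla\cdot(\varphi^2\nabla f/f).
\end{equation*}
Integrating, we obtain for $y\in C_c^\infty$
\begin{equation}
\|y\|_\calE^2=a\|Dy\|^2+m\|y\|^2. \label{jacobi}
\end{equation}
This extends to $y\in\calE$: if test functions $\varphi_k$ converge to $y$ in
$\calE$, then $D\varphi_k$ is Cauchy in $L^2$ by \eqref{jacobi} and converges
to $Dy$ in $L^2_{\rm loc}$.

Next we show that the inclusion $J:\calE\to\calH$ is compact. The set
$A:=\{U\le\varepsilon^{-2}\}$ is bounded, so the operator
$K_\varepsilon y:=\mathbf 1_A\,(\rho_\varepsilon*y)$ has a square integrable
kernel. Using $\|y-y(\cdot-h)\|\le|h|\,\|\nabla y\|$, we have
\begin{equation*}
\|y-K_\varepsilon y\|
\le\|y-\rho_\varepsilon*y\|+\|\mathbf 1_{A^c}\,y\|
\le\varepsilon\|\nabla y\|+\varepsilon\|\sqrt U y\|
\le\varepsilon(a^{-1/2}+1)\|y\|_\calE.
\end{equation*}
Thus $K_\varepsilon J\to J$ in norm, and $J$ is compact by \textbf{(F1)}.

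The operator $T:=J^*J$ on $\calE$ satisfies $(Ty,z)_\calE=\ip yz$, so
\textbf{(F2)} applies to it. Normalize its eigenvectors by $\|e_n\|=1$ and put
$\mu_n:=\tau_n^{-1}-m$. Then
\begin{equation*}
(e_n,z)_\calE=(\mu_n+m)\ip{e_n}{z}\qquad\text{for all }z\in\calE.
\end{equation*}
Taking $z\in C_c^\infty$ gives $Le_n=\mu_ne_n$. Taking $z=e_n$ and using
\eqref{jacobi} gives $\mu_n=a\|De_n\|^2$. Taking $z=e_k$ with $k\ne n$ gives
$\ip{e_n}{e_k}=0$. The span of the $e_n$ is dense in $\calE$, and therefore in
$\calH$.
\end{proof}

\subsection{Integration by parts}

In the next lemma nothing is assumed about the gradient of $y$.

\begin{lemma}\label{lem:green}
Assume \textbf{(A0)}. If $y$, $Ly$, $z$, $Lz$ and $\nabla z$ are square
integrable, then $\ip{Ly}{z}=\ip{y}{Lz}$.
\end{lemma}

\begin{proof}
For $z\in C_c^\infty$ this is the definition of the distribution $Ly$. Suppose
next that $z$ has compact support. Then $a\Delta z=Wz-Lz\in\calH$, so
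$\rho_\varepsilon*z\to z$ and $\Delta(\rho_\varepsilon*z)\to\Delta z$ in
$\calH$. As $W$ is bounded on compact sets, $L(\rho_\varepsilon*z)\to Lz$ in
$\calH$, and the identity passes to the limit.

For general $z$, fix $\chi\in C_c^\infty$ with $\chi(0)=1$ and set
$\chi_r(x):=\chi(x/r)$. The previous case applies to $\chi_rz$, because
\begin{equation*}
L(\chi_rz)=\chi_rLz-2a\nabla\chi_r\cdot\nabla z-az\Delta\chi_r\in\calH.
\end{equation*}
The last two terms have norm $O(1/r)$. Hence $\chi_rz\to z$ and
$L(\chi_rz)\to Lz$ in $\calH$ as $r\to\infty$, which proves the identity.
\end{proof}

With $z=e_n$, the two lemmas give \eqref{key}.

\section{Control Design}
\label{sec:design}

\subsection{Perturbation equation}

Write a perturbed density as $p=f(g^\infty+\tilde g)$. By section
\ref{sec:control}, the perturbation satisfies
\begin{equation}
\partial_t\tilde g=-\Big(H-\frac{c}{\sigma^2R}\Big)\tilde g=-L\tilde g.
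\label{pert}
\end{equation}

\begin{definition}
As in \cite{BFT}, let $S_0:=\{y\in\calH:\ip yf=0\}$ be the mass preserving
perturbations and let $S:=\{f(g^\infty+y):y\in S_0\}$. We call $p^\infty$
asymptotically stable with respect to $S$ if each initial value in $S_0$ gives
a solution of \eqref{pert} with $\|\tilde g(t)\|\to0$ as $t\to\infty$.
\end{definition}

The term ``$\calH$ solution'' is not defined in \cite{BFT}. So that nothing is
lost, we prove uniqueness in a weak sense and existence in a strong sense.

\begin{definition}
An $\calH$ solution of \eqref{pert} is a locally integrable map
$\tilde g:[0,\infty)\to\calH$ such that, as distributions on $\Rb^d$,
\begin{equation}
L\int_0^t\tilde g(s)\,\rd s=\tilde g(0)-\tilde g(t)
\qquad\text{for all }t\ge0. \label{weak}
\end{equation}
It is a strong solution if it also belongs to
$C([0,\infty);\calH)\cap C^1((0,\infty);\calH)$, in which case \eqref{pert}
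holds in $\calH$ for every $t>0$.
\end{definition}

Semigroup solutions are $\calH$ solutions. So are classical solutions whose
$L^2$ norm is locally bounded in time.

\subsection{Stability}

Let $\lambda_n:=\mu_n+c/(\sigma^2R)$, so that $He_n=\lambda_ne_n$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A0, A1)}. Then $\lambda_0=c/(\sigma^2R)<\lambda_1$ and
$e_0=\pm f/\sqrt Z$. For each $\tilde g(0)\in S_0$, equation \eqref{pert} has
exactly one $\calH$ solution, namely
\begin{equation}
\tilde g(t)=\sum_{n=1}^\infty g_n(t)e_n,\qquad
\dot g_n=-\Big(\lambda_n-\frac{c}{\sigma^2R}\Big)g_n,\qquad
g_n(0)=\ip{\tilde g(0)}{e_n}. \label{series}
\end{equation}
This solution is strong, and
\begin{equation}
\|\tilde g(t)\|\le\re^{-(\lambda_1-\lambda_0)t}\,\|\tilde g(0)\|.
\label{decay}
\end{equation}
In particular, $p^\infty$ is asymptotically stable with respect to $S$.
\end{theorem}

\begin{proof}
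\emph{Ground state.} Take $y=f$ in \eqref{key}. Since $Lf=0$, we get
$\mu_n\ip f{e_n}=0$ for all $n$. As $f\ne0$, some $\mu_n$ vanishes. Whenever
$\mu_n=0$, lemma \ref{lem:basis} gives $\nabla(e_n/f)=0$, so $e_n$ is a
multiple of $f$. By orthogonality this happens for only one $n$. Thus
$0=\mu_0<\mu_1$ and $e_0=\pm f/\sqrt Z$.

\emph{Uniqueness.} Let $\tilde g$ be an $\calH$ solution and put
$g_n(t):=\ip{\tilde g(t)}{e_n}$. By \eqref{weak} we may take
$y=\int_0^t\tilde g(s)\,\rd s$ in \eqref{key}, which gives
\begin{equation*}
g_n(0)-g_n(t)=\mu_n\int_0^tg_n(s)\,\rd s.
\end{equation*}
Hence $g_n(t)=\re^{-\mu_nt}g_n(0)$. Moreover $g_0(0)=0$, since
$\tilde g(0)\in S_0$. So $\tilde g$ is the series \eqref{series}.

\emph{Existence.} Each partial sum of \eqref{series} satisfies \eqref{weak}.
Since $|g_n(t)|\le|g_n(0)|$, the partial sums converge in $\calH$ uniformly for
$t\ge0$. The limit is therefore continuous, has the prescribed initial value
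and satisfies \eqref{weak}. Since $|\dot g_n(t)|\le|g_n(0)|/t$, the
differentiated series converges uniformly for $t\ge\delta>0$, so the solution
is strong.

\emph{Decay.} By Parseval's identity,
$\|\tilde g(t)\|^2=\sum_{n\ge1}\re^{-2\mu_nt}g_n(0)^2
\le\re^{-2\mu_1t}\|\tilde g(0)\|^2$, and $\mu_1=\lambda_1-\lambda_0$.
\end{proof}

In \cite{BFT}, $(\lambda_n,e_n)$ denote the eigenpairs of the closure of $H$.
The following corollary, which was not used above, confirms that these are the
eigenpairs we constructed.

\begin{corollary}
Assume \textbf{(A0, A1)}. The closure of $H$ on $C_c^\infty$ is self-adjoint,
has domain $\{y\in\calH:Ly\in\calH\}$, and is diagonal in the basis $\{e_n\}$
with discrete spectrum $\{\lambda_n\}$. If $d=1$, every eigenvalue is simple.
\end{corollary}

\begin{proof}
By definition, the adjoint of $L|_{C_c^\infty}$ is $L$ on the stated domain. If
$y$ lies in that domain, then \eqref{key} shows that
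$\sum\mu_n^2\ip y{e_n}^2<\infty$ and $Ly=\sum\mu_n\ip y{e_n}e_n$. Conversely,
if the first sum is finite, applying $L$ term by term shows that $Ly\in\calH$.
The adjoint is thus the self-adjoint diagonal operator with entries
$\mu_n\to\infty$. The closure is the adjoint of the adjoint, so it is the same
operator.

If $d=1$, two of the $e_n$ with the same eigenvalue would solve the same
equation $ay''=(W-\mu_n)y$. Their Wronskian would be constant and, by lemma
\ref{lem:basis}, integrable. It would then vanish, contradicting their linear
independence.
\end{proof}

Theorem \ref{thm:main} therefore contains \cite[Theorem IV.3]{BFT}. The further
assumption \textbf{(A2)} made there, $V\ge0$, served the Krein--Rutman step and
has no role here. As noted in \cite{BFT}, it can in any case be arranged by
adding a constant to $q$. The rate in \eqref{decay} is attained by
$\tilde g(0)=e_1$. For the density itself, the Cauchy--Schwarz inequality gives
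\begin{equation*}
\|p(t)-p^\infty\|_{L^1}=\int f\,|\tilde g(t)|\,\rd x
\le\sqrt Z\,\re^{-(\lambda_1-\lambda_0)t}\,\|\tilde g(0)\|.
\end{equation*}

\section{Conclusions}
\label{sec:concl}

Under \textbf{(A0, A1)}, the stability theorem of \cite{BFT} follows in every
dimension from one compact embedding and one integration by parts. The proof
also shows what each hypothesis does. Assumption \textbf{(A0)} supplies the
positive, square integrable function $f$, which factorizes the operator and
spans its kernel. The design constraint \textbf{(A1)} enters only in lemma
\ref{lem:basis}, where it bounds the potential from below and gives its
sublevel sets finite measure.

As in \cite{BFT}, the existence of the steady state is assumed. The argument
shows that the gap $\lambda_1-\lambda_0$ is positive, but it gives no explicit
lower bound in terms of $q$, $\nu$, $R$ and $\sigma$. Such a bound would be
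needed to design for a prescribed rate of decay.

\end{document}
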